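\documentclass[letterpaper, 9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{prp}{Proposition}

\title{The Arithmetic Cost per Sampling Instant of Stabilizing Generic Input-Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-distributed Optimization (TDO) lowers the online cost of Model Predictive Control (MPC) by running a few warmstarted solver iterations per sampling instant. Existing analyses bound the effort that suffices for a given solver. This paper studies the effort needed by the best possible controller, counted in real arithmetic operations and comparisons, with no limit on memory or offline computation. For a fixed stabilizable linear plant with symmetric box input constraints, let $T(\eps)$ be the least number of operations per sampling instant needed to stabilize the null controllable region scaled by $1-\eps$. It is shown that $T(\eps)$ is bounded if at most two eigenvalues lie outside the closed unit disk, and that $T(\eps)=\Theta(\log\log(1/\eps))$ for almost every plant with three or more. The lower bound survives any warmstart computed from a state prediction of fixed accuracy. For almost every single-input plant with three or more unstable eigenvalues, all real and positive, a prediction of accuracy $\eps^\gamma$ makes the cost bounded if and only if $\gamma\ge\gamma^*$. The exponent $\gamma^*$ is the ratio of the slowest to the fastest growth rate for three unstable eigenvalues, and is one for four or more.
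\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) enforces constraints by solving an optimization problem between consecutive measurements. Time-distributed Optimization (TDO) replaces the exact solution with a running estimate that receives $\ell$ solver iterations per sampling instant \cite{liao2020,zanelli}. The basic design question is how much computation stability requires.

Liao-McPherson, Skibik, Leung, Kolmanovsky and Nicotra \cite{source} studied this question for input-constrained linear plants and projected gradient methods. They derived explicit sufficient values of $\ell$ and showed how these respond to preconditioning, cost tuning and the horizon $N$. Unstable plants are the difficult case. A large region of attraction calls for a long horizon, and the condition number that enters their bounds grows exponentially with $N$. Their analysis does not say how much of this conflict belongs to the solver and how much to the control problem.

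Other guarantees are also sufficient conditions for particular schemes. Iteration bounds are available for the fast gradient method \cite{richter} and for operator splitting \cite{srikanthan}. One iteration can be enough if sampling is fast \cite{chen}, see also \cite{digregorio}, or if a feasible plan is supplied initially \cite{scokaert}. Explicit MPC \cite{bemporad} moves the optimization offline and leaves a search problem \cite{tondel}. Oracle lower bounds \cite{nemirovski} assume that the objective is unknown to the algorithm, whereas an MPC designer knows it in advance. The undecidability results of \cite{lofberg} concern offline verification.

The closest structural results come from the theory of saturated feedback \cite{hulin}. In continuous time, a saturated linear law can recover nearly the whole null controllable region of a planar antistable system \cite{hulinqiu}, and this can fail with three real unstable poles \cite{hulin2002}. That obstruction concerns one class of controllers.

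In this paper, we minimize the cost per sampling instant over all programs that use real arithmetic, square roots and comparisons. The plant is linear and stabilizable, the input constraint is a symmetric box, and the target is the null controllable region scaled by $1-\eps$. Let $d$ be the number of eigenvalues outside the closed unit disk. There are three contributions.

(i) For almost every plant with $d\geq3$, the least cost is $\Theta(\log\log(1/\eps))$ (Theorem~\ref{thm:main}). Equivalently, the states whose unstable part can be driven to zero in $N$ steps cost $\Theta(\log N)$ operations. For every plant with $d\le2$, a fixed cost covers the whole region (Theorem~\ref{thm:planar}).

(ii) We find how accurate a warmstart must be to remove this growth, for almost every single-input plant with $d\ge3$ and real positive unstable eigenvalues (Theorem~\ref{thm:warm}).

(iii) For single-input plants whose $d\ge3$ eigenvalues are all real, distinct and greater than one, the smallest piecewise affine feedback that stabilizes the target has $\Theta(\log^{d-2}(1/\eps))$ affine laws (Proposition~\ref{prp:laws}).

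The $O(\log\log(1/\eps))$ upper bound combines known tools, namely vertex control \cite{gutman}, minimum-time control \cite{keerthi} and point location \cite{dobkin}. The main novelty lies in the lower bounds. To the best of our knowledge, they are the first for this problem that apply regardless of the cost function, solver, preconditioner and amount of memory. Bounding computation by polynomial degree is a classical method \cite{benor,bcs}. We show that stability alone forces a high degree, because the admissible input is almost unique near certain faces of the null controllable region.

\textbf{Notation:} Sums of sets are Minkowski sums. For a compact convex set $S$, $h_S$ is its support function and $S(p)$ is the face on which $p^Ty$ is largest. If the origin is interior to $S$, then $\|\cdot\|_S$ is its gauge. The projection onto $[-1,1]$ is $\sat$. The letters $c$ and $C$ denote positive constants that may change between occurrences. All constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the plant but not on $\eps$. Asymptotic statements refer to $\eps\to0$ or $N\to\infty$.

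\section{Problem Setting}
Consider the system
\begin{equation}\label{eq:lti}
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in\mc U=[-1,1]^m,
\end{equation}
with state $x_k\in\reals^n$.
\begin{ass}\label{ass:stab}
The pair $(A,B)$ is stabilizable.
\end{ass}
An eigenvalue is called unstable if its modulus exceeds one, and $d$ counts these with multiplicity. Eigenvalues on the unit circle are allowed. Choose coordinates $x=(y,y^c)$ in which $A$ is block diagonal and $y\in\reals^d$ is the unstable part, so that $y^+=A_uy+B_uu$. Define
\begin{equation*}
F=A_u^{-1},\qquad G_i=F^{i+1}B_u,
\end{equation*}
which gives $y^+=A_u(y+G_0u)$. Fix $\vartheta\in(0,1)$ with $\|F^i\|\le C\vartheta^i$. The columns of $G_i$ are the \emph{generators of age} $i$, and $g_i$ is the first of them. If the sequence $y_k$ is bounded, then $F^ky_k\to0$ and
\begin{equation}\label{eq:rep}
y_0=\sum_{i\ge0}G_iv_i,\qquad v_i=-u_i\in\mc U.
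\end{equation}
This leads to the sets
\begin{equation*}
\mc Z=\sum_{i\geq0}G_i\,\mc U,\qquad \mc Z_N=\sum_{i=0}^{N-1}G_i\,\mc U.
\end{equation*}
The points of $\mc Z_N$ are those that can be driven to $y=0$ in $N$ steps. The origin is interior to $\mc Z$ because $(A_u,B_u)$ is controllable. Taking support functions in $\mc Z=\mc Z_N+F^N\mc Z$ gives, for large $N$ and some $c\in(0,1)$,
\begin{equation}\label{eq:sandwich}
(1-C\vartheta^N)\mc Z\subseteq\mc Z_N\subseteq(1-c^N)\mc Z.
\end{equation}
The null controllable region, consisting of the states from which admissible inputs can achieve $x_k\to0$, is $\mc C=\{x~|~y\in\operatorname{int}\mc Z\}$ \cite{hulin}. Our target sets are
\begin{equation*}
\mc C_\eps=\{x~|~y\in(1-\eps)\mc Z\}.
\end{equation*}

A \emph{controller} is a finite program acting on real registers with fixed initial contents. An instruction may load any real constant, read a component of the current state, add, subtract, multiply, take a reciprocal or a square root, or jump if a register is positive. An output instruction applies $u_k$ and suspends the program until the next sampling instant. The registers and the program counter are retained between instants.

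A controller \emph{steers} a set $X$ if $u_k\in\mc U$ for all $k$ and $x_k\to0$ whenever $x_0\in X$. Its \emph{cost} on $X$ is the largest number of instructions executed in one sampling instant along these trajectories. We study two quantities.
\begin{itemize}
\item $T(\eps)$ is the least cost of steering $\mc C_\eps$.
\item $T(\eps,\delta)$ is the maximum over $\hat x\in\mc C_\eps$ of the least cost of steering $\{x\in\mc C_\eps~|~\|x-\hat x\|\le\delta\}$.
\end{itemize}
Clearly $T(\eps,\delta)\le T(\eps)$.

\begin{rmk}
In the second definition, the whole program may depend on $\hat x$ at no charge. If $\hat x$ is the state predicted at the previous instant and $\delta$ bounds the prediction error, this covers every warmstart, including the exact solution at $\hat x$ together with its active set and sensitivities.
\end{rmk}

The lower bounds on $T$ need the generators to be in general position. Let $M_j=\binom{j+d-1}{d-1}$. Let $V_j$ be the $M_j\times M_j$ matrix whose $i$th row lists the monomials of degree $j$ in $d$ variables evaluated at $g_i$, for $i=1,\dots,M_j$.
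\begin{ass}\label{ass:gen}
We have $d\ge3$, and there is $c_0$ such that, for every integer $t\ge2$: (i) $|\det V_j|\ge\exp(-t^{c_0})$ for $j\le t$; (ii) any three generators of age at most $t$ span a parallelepiped of three-dimensional volume at least $\exp(-t^{c_0})$.
\end{ass}
A change of coordinates affects only $c_0$. The next lemma is proved in the appendix.
\begin{lem}\label{lem:generic}
For each $d\ge3$ and $m\ge1$, Assumption~\ref{ass:gen} holds for Lebesgue almost every unstable block $(A_u,B_u)$.
\end{lem}
Some condition of this kind is necessary. The plant $A=2I$, $B=I$ splits into scalar plants, so its cost is bounded for every $d$.

\section{Control Strategies}
We first give the upper bounds. The following lemma disposes of the modes that are not unstable.
\begin{lem}\label{lem:local}
Under Assumption~\ref{ass:stab}, there are an ellipsoid $\mc E$ centered at $y=0$ and a static feedback of finite cost that keeps $\{x~|~y\in\mc E\}$ invariant, steers it, and makes the origin asymptotically stable.
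\end{lem}
\begin{proof}
Choose $K$ such that $A_u-B_uK$ is Schur. Let $\mc E$ be an ellipsoid that this matrix contracts and on which $\|Ky\|_\infty\le1/2$. The matrix $\bar A=A-B[K~~0]$ has spectral radius at most one, and $(\bar A,B)$ is stabilizable. By \cite{yang}, such a pair is globally asymptotically stabilized by a bounded feedback $\phi$ built from finitely many linear maps and saturations. Replacing $\phi(x)$ by $a\phi(x/a)$ makes its amplitude as small as desired. For a small amplitude, $u=-Ky+\phi(x)$ is admissible and keeps $y$ in $\mc E$.
\end{proof}
It therefore remains to bring $y$ into $\mc E$, after which the controller uses this feedback.

\subsection{Any Number of Unstable Eigenvalues}
\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass:stab}, there is a static feedback that makes the origin asymptotically stable and steers $\mc C_\eps$ at cost $O(\log\log(1/\eps))$. Its program has length polynomial in $\log(1/\eps)$.
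\end{thm}
\begin{proof}
By \eqref{eq:sandwich}, $(1-\eps)\mc Z\subseteq\mc Z_N$ for some $N=O(\log(1/\eps))$. The zonotope $\mc Z_k$ has $O(k^{d-1})$ vertices, and each vertex has an admissible input that moves it into $\mc Z_{k-1}$. Interpolating these inputs on any simplex spanned by vertices gives an admissible affine law that moves the simplex into $\mc Z_{k-1}$.

List all such simplices for $k=1,\dots,N$ in order of increasing $k$. For $y\notin\mc E$, apply the law of the first simplex containing $y$. By Carath\'eodory's theorem, the least $k$ with $y\in\mc Z_k$ then decreases at each step, so $y$ enters $\mc E$ within $N$ steps.

The selected simplex is determined by the signs of $N^{O(1)}$ affine functions of $y$. In fixed dimension, the sign pattern of $M$ affine functions can be identified by a binary tree of affine tests of depth $O(\log M)$ \cite{dobkin}. This tree has polynomial size, and each leaf stores one affine law.
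\end{proof}

\subsection{At Most Two Unstable Eigenvalues}
\begin{thm}\label{thm:planar}
Let Assumption~\ref{ass:stab} hold and let $d\le2$. Then one controller of finite cost steers all of $\mc C$ and makes the origin asymptotically stable.
\end{thm}
\begin{proof}
The case $d=0$ is Lemma~\ref{lem:local}. Otherwise write $\mc Z=W+Y$ with $W=\mc Z_2$ and $Y=F^2\mc Z$. Since $d\le2$, the origin is interior to the polytope $W$. Every second instant, the controller selects $w\in W$ and two admissible inputs with $G_0u_0+G_1u_1=-w$. Two steps later, the unstable state is $y'=A_u^2(y-w)$. If $y\in W$, it selects $w=y$.

If $y\notin W$, let $\theta>0$ be least with $y\in W+\theta Y$. A supporting normal $p$ at $y$ gives a decomposition
\begin{equation}\label{eq:dec}
y=w+\theta\xi,\qquad w\in W(p),\quad\xi\in Y(p).
\end{equation}
Some decomposition of this form can be found at finite cost. The points that admit one with a given vertex $w$ of $W$ form a translated sector, or a half-line if $d=1$. This is because the faces $Y(p)$, for $p$ in the normal cone at $w$, form a connected closed arc. All remaining points lie in the polyhedra $W(p)+\reals_{\geq0}Y(p)$, where $p$ is one of the finitely many edge normals of $W$ and $Y(p)$ is a point or a segment.

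Any decomposition \eqref{eq:dec} gives $\|y'\|_{\mc Z}=\theta$ and
\begin{equation*}
h_W(p)+\theta h_Y(p)=p^Ty\le\|y\|_{\mc Z}\,\big(h_W(p)+h_Y(p)\big).
\end{equation*}
Hence $1-\|y'\|_{\mc Z}\ge(1+c)(1-\|y\|_{\mc Z})$, where $c=\min_{p\ne0}h_W(p)/h_Y(p)>0$. The margin $1-\|y\|_{\mc Z}$ is initially positive and cannot exceed one. Thus $y$ reaches $W$, and then $\mc E$, in finite time.
\end{proof}

\section{Lower Bound for Arbitrary Controllers}
We now restrict attention to initial states $(y,0)$. Let $\mu(y)$ be the first component of the first input. A cheap controller confines the graph of $\mu$ to an algebraic surface of low degree. Stability forces that graph close to many rectangles, and we show that no surface of low degree is close to all of them.

\subsection{Degree of a Cheap Controller}
\begin{lem}\label{lem:degree}
If a controller has cost $T$ on $X$, there is a nonzero real polynomial $P$ of degree at most $4^T$ such that $P(y,\mu(y))=0$ whenever $(y,0)\in X$.
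\end{lem}
\begin{proof}
The first sampling instant has at most $2^T$ execution paths. Along one path, introduce a variable $r$ for each computed value. It is related to earlier quantities $a,b$ by an affine equation or by one of $r=ab$, $ra=1$, $r^2=a$. These equations have finitely many complex solutions for each $y\in\mathbb C^d$, so they define a variety of dimension at most $d$.

We use three standard facts \cite{heintz,bcs}. The degrees of the components of a variety defined by $T$ equations of degree at most two sum to at most $2^T$. The closure of an affine image has no larger dimension or total degree. A proper subvariety of $\mathbb C^{d+1}$ of total degree $D$ lies in a hypersurface of degree at most $D$.

Projecting onto $(y,\mu)$ thus gives a nonzero polynomial of degree at most $2^T$ that vanishes at the points produced by this path. Its real or imaginary part is a real polynomial with the same property. Take the product over all paths.
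\end{proof}

\subsection{Surfaces Close to Many Rectangles}
\begin{lem}\label{lem:rect}
Let Assumption~\ref{ass:gen} hold and fix $\varrho>0$. There is $c$ with the following property. Let $P$ be a nonzero polynomial on $\reals^d\times\reals$ of degree at most $D$, where $D\ge2$, and let $M=(D+1)^d$. Suppose that $\|a_i\|\le\varrho$ and that every point of
\begin{equation*}
\Sigma_i=\{(a_i+tg_i,\,w)~|~t,w\in[0,1]\},\qquad i=1,\dots,M,
\end{equation*}
is within distance $\eta$ of a real zero of $P$. Then $\eta\ge\exp(-D^c)$.
\end{lem}
\begin{proof}
We may assume $\eta\le1$. Scale $P$ so that its largest coefficient has modulus one. Write $E$ for any factor bounded by $\exp(D^C)$, with $C$ depending only on the plant and $\varrho$. The rectangles lie in a fixed bounded set, so the mean value theorem gives $|P|\le E\eta$ on them.

Let $P_k$ be the homogeneous part of degree $k$, and write
\begin{equation*}
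P_k(\xi,w)=\sum_{j=0}^kw^{k-j}P_{k,j}(\xi),
\end{equation*}
where $P_{k,j}$ is a form of degree $j$. Suppose that $|P_0+\dots+P_k|\le\eta_k$ on all the rectangles. On $\Sigma_i$, this sum is a polynomial in $(t,w)$ of degree at most $k$. Lagrange interpolation on a uniform grid bounds its coefficients by $E\eta_k$. The coefficient of $t^jw^{k-j}$ equals $P_{k,j}(g_i)$, whatever the value of $a_i$. Thus
\begin{equation*}
|P_{k,j}(g_i)|\le E\eta_k,\qquad i=1,\dots,M.
\end{equation*}
Now $M_j\le M$, and Cramer's rule with Assumption~\ref{ass:gen}(i) gives $\|V_j^{-1}\|\le E$. The coefficients of $P_k$ are therefore at most $E\eta_k$. Subtracting $P_k$ gives $|P_0+\dots+P_{k-1}|\le E\eta_k$ on the rectangles.

Repeat this step for $k=D,\dots,0$. Every coefficient of $P$ is then at most $E^{D+2}\eta$. One of them has modulus one, which proves the claim.
\end{proof}

\subsection{Inputs Forced by Stability}
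\begin{prp}\label{prp:degree}
Let Assumptions~\ref{ass:stab}--\ref{ass:gen} hold. There is $c$ with the following property. Suppose that, for each $y\in(1-\eps)\mc Z$, the number $\mu(y)$ is the first component of the first input of an admissible sequence that keeps $y_k$ bounded. If $P(y,\mu(y))=0$ on this set for a nonzero polynomial of degree at most $D$, where $D\ge2$, then $\eps\ge\exp(-D^c)$.
\end{prp}
\begin{proof}
Let $M=(D+1)^d$, fix $i\in\{1,\dots,M\}$, and let $J>M$ be an integer to be chosen. The letter $h$ ranges over all generators other than $g_0$ and $g_i$.

\emph{Choice of two functionals.} By Assumption~\ref{ass:gen}(ii), each $h$ of age at most $J$ has distance at least $c\exp(-J^{c_0})$ from the span of $g_0$ and $g_i$. Draw a unit vector $p$ uniformly from the orthogonal complement, which is nontrivial because $d\ge3$. The probability that $|p^Th|$ is less than $s$ times this distance is at most $Cs$. A union bound over at most $m(J+1)$ generators gives a unit vector with
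\begin{equation}\label{eq:p}
p^Tg_0=p^Tg_i=0,\qquad|p^Th|\ge\exp(-J^C)
\end{equation}
for all $h$ of age at most $J$. The same assumption, applied to $g_0,g_i,g_{i+1}$, gives a vector $q$ with
\begin{equation*}
q^Tg_0=1,\qquad q^Tg_i=0,\qquad\|q\|\le\exp(M^C).
\end{equation*}

\emph{The forced input.} Put $\sigma_h=\sign(p^Th)$ and $a_i=\sum_h\sigma_hh$. The norms $\|a_i\|$ are bounded by a constant of the plant. For $t,w\in[0,1]$, let
\begin{equation*}
\bar y=a_i+tg_i+wg_0\in\mc Z,\qquad y=(1-\eps)\bar y.
\end{equation*}
By \eqref{eq:rep}, $y=vg_0+v'g_i+\sum_hv_hh$, with coefficients in $[-1,1]$ and $v=-\mu(y)$. Subtraction yields
\begin{equation}\label{eq:diff}
(v-w)g_0+(v'-t)g_i+\sum_h(v_h-\sigma_h)h=-\eps\bar y.
\end{equation}
Multiply \eqref{eq:diff} by $p^T$. Every term on the left is nonpositive, so
\begin{equation*}
\sum_h|p^Th|\,|v_h-\sigma_h|\le C\eps.
\end{equation*}
By \eqref{eq:p}, $|v_h-\sigma_h|\le\eps\exp(J^C)$ for ages up to $J$. The older generators have total length at most $C\vartheta^J$. Multiplying \eqref{eq:diff} by $q^T$ now gives
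\begin{equation*}
|v-w|\le\exp(M^C)\big(\eps\exp(J^C)+\vartheta^J\big).
\end{equation*}

\emph{Conclusion.} The polynomial $\tilde P(\xi,\omega)=P(\xi+\omega g_0,-\omega)$ is nonzero and has degree at most $D$. It vanishes at $(y-vg_0,v)$, which is within $C(\eps+|v-w|)$ of $(a_i+tg_i,w)$. This holds for all $i$, $t$ and $w$, so Lemma~\ref{lem:rect} implies
\begin{equation*}
\eps\exp(J^C)+\vartheta^J\ge\exp(-D^{C'})
\end{equation*}
for a constant $C'$ independent of $J$. Taking $J$ to be a sufficiently large fixed power of $D$ makes $\vartheta^J$ at most half the right side, and the claim follows.
\end{proof}

\subsection{The Least Cost}
\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:stab}--\ref{ass:gen},
\begin{equation*}
T(\eps)=\Theta(\log\log(1/\eps)),
\end{equation*}
and the same holds for $T(\eps,\delta)$ for each fixed $\delta>0$. In particular, no controller of finite cost steers $\mc C$.
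\end{thm}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, we may take $\delta\le1$. Cover $(1-\eps)\mc Z\times\{0\}$ by $C\delta^{-d}$ balls of radius $\delta$ centered in this set. Each ball has a controller of cost at most $T=T(\eps,\delta)$. Define $\mu(y)$ using the first ball that contains $(y,0)$. The product of the polynomials from Lemma~\ref{lem:degree} vanishes on the graph of $\mu$ and has degree at most $C\delta^{-d}4^T$. Proposition~\ref{prp:degree} gives
\begin{equation*}
T(\eps)\ge T(\eps,\delta)\ge c\log\log(1/\eps)-C\log(2/\delta).\qedhere
\end{equation*}
\end{proof}

\section{The Value of a Warmstart}
By Theorem~\ref{thm:main}, a warmstart can change the order of the cost only if its accuracy improves as $\eps\to0$. We now determine the required exponent for the following class.
\begin{ass}\label{ass:real}
We have $m=1$ and $d\ge3$, and the unstable eigenvalues are real with $1<\lambda_1<\dots<\lambda_d$.
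\end{ass}
Put $f_k=1/\lambda_k$ and choose coordinates in which $g_j=(f_1^j,\dots,f_d^j)$. This formula also defines $g_j$ for real $j$. By Rolle's theorem, a nonzero exponential sum $j\mapsto p^Tg_j$ with $r$ terms has at most $r-1$ real zeros, counted with multiplicity. Define
\begin{equation*}
\gamma^*=\begin{cases}\log\lambda_1/\log\lambda_3,&d=3,\\1,&d\ge4.\end{cases}
\end{equation*}

\subsection{Inaccurate Predictions}
\begin{lem}\label{lem:pin}
Let $m=1$ and $\bar y=\sum_j\bar v_jg_j$ with $|\bar v_j|\le1$. Suppose that unit vectors $p_\pm$ satisfy $\pm p_\pm^Tg_0\ge\beta>0$ and $\bar v_jp_\pm^Tg_j=|p_\pm^Tg_j|$ for all $j\ge1$. Then every representation \eqref{eq:rep} of $(1-\eps)\bar y$ has $|v_0-\bar v_0|\le C\eps/\beta$.
\end{lem}
\begin{proof}
In $\sum_j(v_j-\bar v_j)p_\pm^Tg_j=-\eps p_\pm^T\bar y$, the terms with $j\ge1$ are nonpositive. Hence $(v_0-\bar v_0)p_\pm^Tg_0\ge-C\eps$ for both signs.
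\end{proof}

\begin{prp}\label{prp:warmlow}
Under Assumptions~\ref{ass:stab}--\ref{ass:real}, $T(\eps,\eps^\gamma)=\Omega(\log\log(1/\eps))$ for each fixed $\gamma\in[0,\gamma^*)$.
\end{prp}
\begin{proof}
Let $r=\min(d,4)$ and $i\ge1$. Choose unit vectors $p_+$ and $p_-$, supported on the first $r$ coordinates, whose exponential sums vanish to order $r-2$ at $i$ and also vanish at $-1$ and $1/2$, respectively. These account for all their real zeros. We can therefore choose their signs so that $\pm p_\pm^Tg_0>0$ and both sums have the same sign $\sigma_j$ at each integer $j\ge1$, $j\ne i$. For $r=4$, $\sigma_j=1$. For $r=3$, $\sigma_j=1$ if $j<i$ and $\sigma_j=-1$ if $j>i$.

The numbers $|p_\pm^Tg_0|$ are bounded away from zero uniformly in $i$. Indeed, the conditions at $i$ form a fixed invertible Vandermonde system for the products $p_{\pm,k}f_k^i$, $k\le r-2$, with right side $O(f_{r-1}^i)$. The first $r-2$ coordinates of $p_\pm$ thus tend to zero as $i\to\infty$. Any limit point gives a nonzero sum of two exponentials that vanishes at $-1$ or $1/2$, and so does not vanish at $0$.

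Take $\bar v_j=\sigma_j$ for $j\notin\{0,i\}$, and $y=(1-\eps)\bar y$. For any values of $\bar v_0$ and $\bar v_i$, Lemma~\ref{lem:pin} shows that $v=-\mu(y)$ satisfies
\begin{equation}\label{eq:pinned}
|v-\bar v_0|\le C\eps.
\end{equation}
Let $y^*=\sum_{j\ge1}g_j$ and $\hat x=((1-\eps)y^*,0)$. Let $\kappa=c\eps^\gamma$ with $c$ small, and let $t,w\in[0,1]$.

If $d\ge4$, set $\bar v_0=\kappa w$ and $\bar v_i=1-\kappa t$. Then $(y,0)$ is within $\eps^\gamma$ of $\hat x$, and \eqref{eq:pinned} gives
\begin{equation*}
\kappa^{-1}(y^*-y+vg_0,\;v)=(tg_i,w)+O(\eps^{1-\gamma}).
\end{equation*}

If $d=3$, let $i_0$ be least with $f_1^{i_0}\le\kappa$. For $l\ge1$, set $i=i_0+l$, $\bar v_0=\kappa w$ and $\bar v_i=1-t$. Again $(y,0)$ is within $\eps^\gamma$ of $\hat x$. Since $\|F^{-i_0}\|\le C\kappa^{-1/\gamma^*}$, we obtain
\begin{multline*}
\big(F^{-i_0}(y^*-y+vg_0),\;v/\kappa\big)\\
=\Big(tg_l+2\sum_{j>l}g_j,\;w\Big)+O(\eps^{1-\gamma/\gamma^*}).
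\end{multline*}

In each case, the left side is an invertible affine function of $(y,\mu(y))$ that does not depend on $i$, $t$ or $w$. By Lemma~\ref{lem:degree}, it is a zero of one nonzero polynomial of degree at most $D=4^{T(\eps,\eps^\gamma)}$. Lemma~\ref{lem:rect} yields $C\eps^{1-\gamma/\gamma^*}\ge\exp(-D^c)$, which is the claim.
\end{proof}

\subsection{Accurate Predictions}
Under Assumption~\ref{ass:real}, let $y^{(d)}$ be the last coordinate of $y$, and let $\pi y=y-y^{(d)}g_0$ be the projection along $g_0$. Suppose that $Y$ is convex, $y\in[-1,1]g_0+Y$, and $\pi y+\tau g_0\in Y$. Then
\begin{equation}\label{eq:clip}
u=\sat(\tau-y^{(d)})\quad\text{gives}\quad y+g_0u\in Y.
\end{equation}
Indeed, $u$ lies between $\tau-y^{(d)}$ and an admissible input that moves $y$ into $Y$ along $g_0$. It thus suffices to compute a suitable \emph{height} $\tau$ over $\pi y$.

\begin{prp}\label{prp:warmup}
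Under Assumption~\ref{ass:stab}, $T(\eps,\eps)=O(1)$. If Assumption~\ref{ass:real} also holds and $d=3$, then $T(\eps,\eps^{\gamma^*})=O(1)$.
\end{prp}
\begin{proof}
Let $\theta=1-c_1\eps$ and $\mc Z^\theta=\sum_i\theta^iG_i\,\mc U$. Since $1-\theta^i\le ic_1\eps$, a small constant $c_1$ gives
\begin{equation}\label{eq:disc}
(1-\eps)\mc Z\subseteq\mc Z^\theta\subseteq\mc Z,\qquad\mc Z^\theta=G_0\,\mc U+\theta F\mc Z^\theta.
\end{equation}
Tile $\reals^d$ by cubes of side $b$. Take $b=c_2\eps$ for the first claim and $b=c_2\eps^{\gamma^*}$ for the second, with $c_2$ small. For each $s\in[1/2,1]$ and each cube $\Delta$, we construct a routine of cost $O(1)$ that assigns admissible inputs on $s\mc Z^\theta\cap\Delta$ such that
\begin{enumerate}
\item[(a)] $y^+\in(s-c_1\eps/4)\mc Z^\theta$;
\item[(b)] the possible values of $y^+$ are covered by $O(1)$ cubes.
\end{enumerate}

This suffices. The program has one block for each cube meeting $\mc Z$ and each level $s=1-kc_1\eps/4\geq1/2$. The prediction leaves $O(1)$ candidates for the initial cube, and (b) leaves $O(1)$ candidates for each later cube. The correct block is therefore found with $O(1)$ tests. Once $s\le1/2$, the program switches to a fixed controller that steers $\mc C_{1/2}$.

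\emph{First claim.} Pick one point of $s\mc Z^\theta\cap\Delta$. By \eqref{eq:disc}, some input moves it into $\theta s\mc Z^\theta$. Use that input on the whole cube. The resulting error is $O(b)$, which gives (a) and (b).

\emph{Second claim.} Let $Y=s\theta F\mc Z^\theta$, so that $s\mc Z^\theta\subseteq[-1,1]g_0+Y$. Define points of $Y$ by
\begin{equation*}
z_i=s\sum_{1\le j<i}\theta^jg_j-s\sum_{j\ge i}\theta^jg_j,\qquad z_\infty=-z_1.
\end{equation*}
A nonzero exponential sum with three terms that vanishes at $0$ changes sign at most once on $j\ge1$. The boundary of the planar set $\pi Y$ is therefore the polygonal curve $\pi z_1,\pi z_2,\dots,\pi z_\infty$ together with its negative. Let $i_0$ be least with $f_1^{i_0}\le b$. Split $\pi Y$ into the polygon $\Pi$ with vertices $\pm\pi z_1,\dots,\pm\pi z_{i_0}$ and the two caps $\pm\operatorname{conv}\{\pi z_i~|~i_0\le i\le\infty\}$.

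On the caps, use the constant heights $\pm z_\infty^{(3)}$. The lifted point is then within $Cf_3^{i_0}\le Cc_2^{1/\gamma^*}\eps$ of $Y$.

On $\Pi$, let $\tau_0$ take the value $\pm z_i^{(3)}$ at $\pm\pi z_i$ and be linear on each triangle formed by the origin and an edge. It lifts $\Pi$ into $Y$. Its slope along the edges is bounded, since $f_3^j\le C(f_1^j-f_3^j)$ for $j\ge1$ and $f_1^j-f_3^j$ is the first coordinate of $\pi g_j$. As $\tau_0$ is bounded and $\Pi$ contains a fixed disk, $\tau_0$ is Lipschitz uniformly in $\eps$ and $s$.

Let $\Delta'$ be a square of side $O(b)$ containing $\pi\Delta$. For small $\eps$ we have $\theta^{i_0}\ge1/2$, so the first coordinates of $\pi z_1,\dots,\pi z_{i_0}$ increase in steps of at least $cb$. Hence $\Pi\cap\Delta'$ has $O(1)$ vertices. Triangulate it and interpolate the values of $\tau_0$ at these vertices. This height has cost $O(1)$, lifts into $Y$ by convexity, and varies by $O(b)$.

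Now apply \eqref{eq:clip} to the $Cf_3^{i_0}$-neighborhood of $Y$. Since $A_uY=\theta s\mc Z^\theta$, property (a) holds for small $c_2$. On $\Pi$ and on each cap, the input varies by $O(b)$ over $\Delta$, which gives (b).
\end{proof}

Theorem~\ref{thm:upper} and Propositions~\ref{prp:warmlow}--\ref{prp:warmup} combine to give the threshold.
\begin{thm}\label{thm:warm}
Under Assumptions~\ref{ass:stab}--\ref{ass:real}, for each fixed $\gamma\ge0$,
\begin{equation*}
T(\eps,\eps^\gamma)=\begin{cases}\Theta(\log\log(1/\eps)),&\gamma<\gamma^*,\\O(1),&\gamma\ge\gamma^*.\end{cases}
\end{equation*}
\end{thm}

\begin{rmk}
The controller of Proposition~\ref{prp:warmup} is time-distributed: it carries an estimate from one instant to the next and spends bounded effort updating it. Tracking a small box around the state is an idea from control under data-rate limits \cite{tatikonda}. The program has length polynomial in $1/\eps$, much more than in Theorem~\ref{thm:upper}.
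\end{rmk}

\section{Discussion and Examples}
We now relate the results to the design parameters considered in \cite{source}.

\subsection{Prediction horizon}
The following is immediate from \eqref{eq:sandwich} and Theorem~\ref{thm:main}.
\begin{cor}
Under Assumptions~\ref{ass:stab}--\ref{ass:gen}, the least cost of steering $\{x~|~y\in\mc Z_N\}$ is $\Theta(\log N)$.
\end{cor}
Thus some growth with the horizon is unavoidable for these plants, but far less than the cost of reading an input sequence of length $N$.

\subsection{Iterations, tuning and preconditioning}
\begin{cor}
Let Assumptions~\ref{ass:stab}--\ref{ass:gen} hold, and suppose that a controller steers $\mc C_\eps$.

(i) If its first input results from $\ell$ rounds, each consisting of arbitrary affine operations and one projection onto a box in $\reals^{Nm}$, then $\ell\log(2Nm+1)=\Omega(\log\log(1/\eps))$.

(ii) If its first input is read from the exact solution of a strictly convex quadratic program over such a box, with constant Hessian and a linear term affine in $x$, then $N=\Omega(\log\log(1/\eps))$.
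\end{cor}
\begin{proof}
In (i), each round cuts every current region of $\reals^d$ by at most $2Nm$ hyperplanes. The continuous map $\mu$ therefore consists of at most $(2Nm+1)^{d\ell}$ affine laws. In (ii), there is at most one law for each of the $3^{Nm}$ active sets. Multiply the equations of these laws and apply Proposition~\ref{prp:degree}.
\end{proof}
Part (i) covers both gradient methods of \cite{source}, started from a fixed initial estimate. Its constant does not depend on the weights, step sizes or diagonal preconditioner.

\subsection{Storage}
The next two results do not need Assumption~\ref{ass:gen}. The first applies to every piecewise affine feedback, whether or not it is optimal for some cost.
\begin{prp}\label{prp:laws}
Let Assumptions~\ref{ass:stab} and \ref{ass:real} hold with $n=d$. The least number of distinct affine laws in a piecewise affine feedback that steers $\mc C_\eps$ is $\Theta(\log^{d-2}(1/\eps))$.
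\end{prp}
\begin{proof}
For the upper bound, choose $\theta<1$ and $N=O(\log(1/\eps))$ such that $S=\sum_{i<N}\theta^i[-1,1]g_i$ contains $(1-\eps)\mc Z$. Let $Y$ be the same sum without $i=0$. The zonotope $\pi Y$ has $O(N^{d-2})$ facets. Any $d$ generators are independent, so each facet is the bijective image of a face of $Y$. Extending these lifts homogeneously gives a height that is linear on the cone over each facet. Apply \eqref{eq:clip} to $\|y\|_SY$. Since $A_uY\subseteq\theta S$, this gives $\|y^+\|_S\le\theta\|y\|_S$ on $S$.

For the lower bound, let $M=\lfloor c\log(1/\eps)\rfloor$ with $c$ small, and suppose that there are $L\le M^{d-2}$ laws. Any $d$ vectors $g_j$ with distinct indices in $\frac12\mathbb Z\cap[-1,M]$ have a determinant of modulus at least $e^{-CM}$. Indeed, up to a fixed nonzero factor and a sign, it is a Schur polynomial of degree $O(M)$ in the numbers $\sqrt{f_k}$, and such polynomials have nonnegative integer coefficients.

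Take $I\subseteq\{1,\dots,M\}$ with $|I|=d-2$. Let $p_+$ and $p_-$ be unit vectors whose exponential sums vanish on $I\cup\{-1\}$ and $I\cup\{1/2\}$, respectively, with $\pm p_\pm^Tg_0>0$. The two sums have equal signs for $j\ge1$. Let $\bar v_j$ be this sign for $j\notin I\cup\{0\}$, and let the other coefficients range over $[0,1]^{d-1}$. Lemma~\ref{lem:pin} gives $|\mu(y)+\bar v_0|\le\eta:=\eps e^{CM}$ at $y=(1-\eps)\bar y$.

One of the laws, $u=-k^Ty-k_0$, satisfies this inequality on a subset of the cube of measure at least $1/L$. An affine function bounded by $\eta$ on such a subset has partial derivatives of modulus at most $2\eta L$. For small $c$ and $\eps$, it follows that $k^Tg_0\ge1/2$ and $|k^Tg_i|\le\sqrt\eps$ for $i\in I$. If the latter held for $d$ different indices, we would have $\|k\|\le\sqrt\eps\,e^{CM}$, contradicting the former. Each law thus serves at most $d-1$ sets $I$, and $L\ge\binom M{d-2}/(d-1)$.
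\end{proof}

Online optimization can avoid storing these laws.
\begin{prp}
Under Assumptions~\ref{ass:stab} and \ref{ass:real}, the set $\{x~|~y\in\mc Z_N\}$ can be steered with cost and program length both polynomial in $\log N$.
\end{prp}
\begin{proof}
We use the following result \cite{norton}. In fixed dimension, a linear function can be maximized over a polytope in a number of operations polynomial in that of a separation routine, provided the routine's operations and tests are affine in the query point.

To separate $p$ from the polar of $\mc Z_k$, it suffices to compute $\sum_{j<k}\sign(p^Tg_j)g_j$. The first differences of $p^Tg_j/f_d^j$ form an exponential sum with $d-1$ terms. By recursion on the number of terms, we can split $\{0,\dots,k-1\}$ into $O(1)$ intervals of monotonicity and locate all zeros and sign changes by bisection. Repeated squaring and geometric series then give the sum in $O(\log^2k)$ operations, all affine in $p$.

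For $k\ge d$ and $0\ne y\in\mc Z_k$, maximizing $p^Ty$ over the polar gives $\beta=\|y\|_{\mc Z_k}$ and a face containing $y/\beta$. At most $d-1$ generators are parallel to this face, and they are independent. One linear solve therefore gives an input that moves $y$ into $\mc Z_{k-1}$. The controller counts $k$ down from $N$ and uses a fixed table once $k\le d$.
\end{proof}

\subsection{Examples and limitations}
The stable benchmark in \cite{source} has $d=0$, and the inverted pendulum has $d=1$. The pendulum is simulated there with $N=7$ and $10^5$ projected gradient iterations per instant. By Theorem~\ref{thm:planar}, both plants can be stabilized on their whole null controllable regions at a fixed cost. For these plants, the conflict between computation and region of attraction is not intrinsic.

In contrast, take $A=\operatorname{diag}(2,3,5)$ and $B=(1,1,1)$. The determinants in Assumption~\ref{ass:gen} are ordinary or generalized Vandermonde determinants with distinct positive nodes. They are nonzero rationals whose denominators have logarithms polynomial in $t$, so the assumption holds. The least cost is $\Theta(\log\log(1/\eps))$, and the warmstart threshold is $\gamma^*=\log2/\log5\approx0.43$.

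The results have three main limitations. First, the model uses exact real arithmetic and does not treat rounding to an integer or transcendental functions as single operations. Second, the constants can be large and can grow quickly with $d$. Third, the controllers constructed here stabilize the plant but do not minimize a quadratic cost. The lower bounds apply equally to controllers that do.

\section{Conclusion}
For stabilizable linear plants with symmetric box input constraints, the least arithmetic cost per sampling instant is bounded when there are at most two unstable eigenvalues. It has order $\log\log(1/\eps)$ for almost every plant with three or more. For generic single-input plants of the latter kind with real positive unstable eigenvalues, we also found the exponent of prediction accuracy at which a warmstart removes this growth. The threshold for complex unstable eigenvalues, the dependence on dimension, and the cost of near-optimal performance remain open.

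\appendix
\section*{Proof of Lemma~\ref{lem:generic}}
Use the $\nu=d^2+dm$ entries of $(F,G_0)$ as parameters. They are related to $(A_u,B_u)$ by a diffeomorphism. For a given $t$, the determinants $\det V_j$ and the squared volumes in Assumption~\ref{ass:gen} are polynomials in these parameters with integer coefficients. Their number and degrees are at most $t^C$.

None is identically zero. To see this, let $F=\operatorname{diag}(f_k)$, where the $f_k$ are reciprocals of distinct primes, and let column $l$ of $G_0$ be $F^{(l-1)(t+1)}(1,\dots,1)$. Then $V_j$ is a Vandermonde matrix with distinct nonzero nodes. Moreover, any three generators of age at most $t$ have a nonzero generalized Vandermonde minor.

Let $\Phi$ be a nonzero integer polynomial of degree at most $D$ in $\nu$ variables. For $s\in(0,1)$,
\begin{equation}\label{eq:sublevel}
\operatorname{vol}\{\zeta\in[-R,R]^\nu~|~|\Phi(\zeta)|<s^{\nu D}\}\le2\nu Ds(2R)^{\nu-1}.
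\end{equation}
This follows by induction on $\nu$. The leading coefficient in the last variable is a nonzero integer polynomial in the others. Wherever its modulus is at least $s^{(\nu-1)D}$, the inequality $|\Phi|<s^{\nu D}$ places the last variable within $s$ of one of at most $D$ complex roots.

Take $s=e^{-t}$ and sum \eqref{eq:sublevel} over all the polynomials and all $t$. The sum is finite for each $R$. By the Borel--Cantelli lemma, almost every parameter satisfies the required bounds for all large $t$. Almost every parameter also makes all the polynomials nonzero, so increasing $c_0$ covers the remaining values $t\ge2$. \hfill$\square$

\end{document}
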